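# Two Timescales without Tracking: Finite-Time Bounds for Synchronous Cost-Aware Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suttle et al. (2021) introduced CARVI Q-learning to maximize long-run reward per unit of long-run cost, and left its finite-time analysis open. We give that analysis for the synchronous tabular algorithm. Consider weakly communicating models with nonnegative costs, in which rewards, costs and the optimal ratio have magnitude at most 1. Let $D$ bound the travel times, and let $\mu>0$ be a lower bound on every policy's average cost. For $\varepsilon\le D^{-2}$, the unmodified recursion finds the optimal ratio to within $\varepsilon$ in $\tilde O(D^2/(\mu\varepsilon)^3)$ iterations with high probability, and an $\varepsilon$-optimal policy can be read from its iterates. For $D\ge10$ and small $\varepsilon$, no deterministic stepsize sequence improves this worst-case bound by more than logarithmic factors. The equilibrium of the faster timescale may be discontinuous in the slower variable. A polynomial bound for the ratio holds even if the travel-time assumption is replaced by boundedness of that equilibrium.

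## Literature Review: Finite-Time Results without a Lipschitz Faster Limit

The main contribution of this paper is a finite-time theory for the Q-learning algorithm that Suttle et al. (2021) proposed for cost-aware Markov decision processes (CAMDPs). On its faster timescale, the algorithm runs relative value iteration (RVI) Q-learning with reward $r-\rho c$. On its slower timescale, it moves $\rho$ toward the optimal ratio. Its authors proved asymptotic convergence and identified the obstacle to a rate: the limit $Q^\rho$ of the faster timescale is not guaranteed to be Lipschitz in $\rho$.

We show that the faster iterate does not have to track $Q^\rho$. Under the normalization in Assumption 1 below, the results are as follows.

- **Upper bound.** In weakly communicating models, $\tilde O(D^2/(\mu\varepsilon)^3)$ iterations suffice for both the ratio and a policy when $\varepsilon\le D^{-2}$ (Theorems 1 and 2). Decreasing stepsizes give the rate $\tilde O(n^{-1/3})$ for the ratio (Corollary 1).
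- **Boundedness suffices.** If we know only that $Q^\rho$ has span at most $H$ for $|\rho|\le3$, then polynomially many iterations in $H$, $1/\mu$ and $1/\varepsilon$ still suffice for the ratio (Theorem 3).
- **Lower bound.** For $D\ge10$ and small $\varepsilon\le D^{-2}$, the first bound is tight in $D$, $\mu$ and $\varepsilon$, up to logarithms. This holds for every deterministic sequence of faster stepsizes, and for every slower update that observes only the reference value (Theorem 4).

All results concern synchronous tabular updates. We do not treat the actor-critic algorithm of Suttle et al. (2021), and we do not claim that the exponents in Theorem 3 are sharp.

Finite-time analyses of two-timescale stochastic approximation usually bound the distance from the faster iterate to its moving equilibrium. This has been done under linearity (Gupta et al., 2019), strong convexity or monotonicity (Hong et al., 2020; Doan, 2023), and contraction in a general norm (Chandak et al., 2025). Chandak (2025) allows a nonexpansive slower map but keeps the faster one contractive. Here the faster map is only nonexpansive.

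More is known with one timescale. Bravo and Cominetti (2024) bound the Bellman residual of RVI Q-learning without contraction, using on the order of $\varepsilon^{-6}$ iterations. Jiao et al. (2026) analyze a related Q-learning scheme in weakly communicating models. Faster rates appear in (Chen et al., 2026a; Kar et al., 2026); see also (arXiv:2612.38720). Theorem 4 with $c\equiv1$ limits how uniform such rates can be. Over communicating models, no bound on the gain estimate with constants depending only on the model's size and diameter can improve the exponent in $n^{-1/3}$. Other algorithms attain the minimax order $\varepsilon^{-2}$ for average reward (Zurek and Chen, 2024; Chen et al., 2026b), so the exponent 3 is a property of the recursion.

Several of our ingredients have precedents. Removing the RVI offset by a change of variables is due to Abounadi et al. (2001). Wan et al. (2021) use an exact relation between a scalar iterate and the table, comparable to Lemma 1. Bravo and Cominetti (2024) combine filtered noise with Krasnosel'skii–Mann estimates. Chen et al. (2026b) certify a policy by maximizing over past iterates. Li et al. (2024) use maximization bias to prove a lower bound for discounted Q-learning. The new steps are an averaging inequality for the slower iterate (Lemma 3), two bounds on the span of the coupled iterates, and the lower-bound construction.

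## The Algorithm and the Assumptions

Let $(\mathcal S,\mathcal A,p,r,c)$ be a finite CAMDP. For a deterministic stationary policy $\pi$, write $J_r(\pi,s)$ and $J_c(\pi,s)$ for the long-run average reward and cost from $s$. The optimal ratio is $\rho^*=\max_{\pi,s}J_r(\pi,s)/J_c(\pi,s)$.

Put $\eta^\rho=r-\rho c$ and $P_{sa}v=\sum_{s'}p(s'\mid s,a)v(s')$, and define

$$[T_\rho Q](s,a)=\eta^\rho(s,a)+P_{sa}\big(\max_{a'}Q(\cdot,a')\big).$$

We write $\|\cdot\|$ for the supremum norm and $\operatorname{sp}(X)=\max X-\min X$. The map $T_\rho$ is monotone, commutes with adding constants, and is nonexpansive for both $\|\cdot\|$ and $\operatorname{sp}$. The notation $\tilde O$ hides logarithmic factors.

At each iteration, CARVI Q-learning draws a fresh $s'\sim p(\cdot\mid s,a)$ for every pair $(s,a)$ and sets

$$Q_{n+1}(s,a)=Q_n(s,a)+\alpha_n\big[\eta^{\rho_n}(s,a)+V_n(s')-V_n(s_{\rm ref})-Q_n(s,a)\big],\tag{1}$$

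$$\rho_{n+1}=\rho_n+\beta_nV_{n+1}(s_{\rm ref}).\tag{2}$$

Here $V_n(s)=\max_aQ_n(s,a)$, and $s_{\rm ref}$ is a fixed state. Unless stated otherwise, $Q_0=0$ and $\rho_0=0$.

**Assumption 1.** *We have $|r|\le1$, $0\le c\le1$ and $|\rho^*|\le1$. There is $\mu>0$ with $J_c(\pi,s)\ge\mu$ for all $\pi$ and $s$.*

The conditions on $r$ and $\rho^*$ only fix the units, since scaling $r$ by a positive factor scales every iterate by that factor. Individual costs may vanish.

**Assumption 2.** *There is $H\ge1$ such that, for every $|\rho|\le3$, the equation $T_\rho Q^\rho=Q^\rho+\hat g(\rho)$ has a solution with $\hat g(\rho)\in\mathbb R$ and $\operatorname{sp}(Q^\rho)\le H$.*

In this case $\hat g(\rho)=\max_\pi[J_r(\pi,s)-\rho J_c(\pi,s)]$ for every $s$ (Lemma A.1.1). Hence $\|\eta^\rho\|\le4$ and $|\hat g(\rho)|\le4$ for $|\rho|\le3$, and

$$\hat g(\rho^*+e)\le-\mu e,\qquad \hat g(\rho^*-e)\ge\mu e\qquad(0\le e\le1).\tag{3}$$

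**Assumption 3.** *There are $D\ge1$ and a nonempty $\mathcal Z\subseteq\mathcal S$ with two properties. Each state of $\mathcal Z$ can be reached from each state in expected time at most $D$ under some stationary policy. Every deterministic stationary policy reaches $\mathcal Z$ from each state in expected time at most $D$.*

Assumption 3 holds for some $D$ exactly when the model is weakly communicating. With $\mathcal Z=\mathcal S$, one can take $D$ to be the diameter. With $\mathcal Z=\{s_{\rm ref}\}$, one can take the largest expected hitting time of $s_{\rm ref}$. Lemma 5 shows that Assumption 3 implies Assumption 2.

These assumptions do not make $Q^\rho$ continuous. Take two states, where staying has $(r,c)=(\frac14,\frac12)$ at the first and $(\frac12,1)$ at the second, and switching has $(r,c)=(0,1)$. Then $D=1$ and $\mu=\rho^*=\frac12$. As $\rho$ crosses $\rho^*$, the value of the first state minus that of the second jumps from $-\frac12$ to $\frac12$.

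## Maximizing the Omega Ratio in Finite Time

Suttle et al. (2021) express the Omega ratio (Keating and Shadwick, 2002) of a one-step return $R$ at threshold $\tau$ as a CAMDP, with $r=(R-\tau)^+$ and $c=(\tau-R)^+$. The cost vanishes on every profitable step, which is why Assumption 1 restricts only average costs.

Consider a finite portfolio model that satisfies Assumption 3 and $|R-\tau|\le1$. Suppose that every policy has long-run expected shortfall at least $\mu$. This excludes holding a riskless asset that meets the threshold. Let $\bar\Omega\ge1$ bound the optimal Omega ratio, and let $\varepsilon\le D^{-2}$. Theorem 2, applied to $r/\bar\Omega$, gives a policy whose Omega ratio is within $\varepsilon\bar\Omega$ of optimal, with high probability, after $\tilde O(D^2/(\mu\varepsilon)^3)$ iterations.

## Proofs of Theoretical Results

### The Slower Timescale

Fix constant stepsizes $\alpha\in(0,\frac12]$ and $\beta>0$, a horizon $\bar n$, a level $\delta\in(0,1)$, and

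$$\ell\ge\log\big(4|\mathcal S||\mathcal A|\bar n^2/\delta\big).\tag{4}$$

Let $N\ge\max\{H,4\}$ be a candidate bound on the span of the iterates, to be chosen later. Define

$$b=\beta/\alpha,\qquad z=N\sqrt{2\alpha\ell},\qquad \theta=\sqrt{\alpha\ell/H},\qquad \zeta=4\alpha\ell/\theta,\qquad \Delta=8\theta H+\zeta=12\sqrt{\alpha\ell H}.$$

Lemmas 1–4 use Assumptions 1 and 2, the condition $z\le1$, and the initial conditions

$$\operatorname{sp}(Q_0)\le N,\qquad |V_0(s_{\rm ref})|\le2N,\qquad |\rho_0-\rho^*|\le1.$$

The condition $z\le1$ implies $\theta N\le1$ and $\zeta\le2$.

Let $y_0=\rho_0/b-\alpha V_0(s_{\rm ref})$ and $y_{n+1}=y_n+\alpha V_n(s_{\rm ref})$. Put $W_n=Q_n+y_n$ and $U_n=V_n+y_n$. Then (1) becomes

$$W_{n+1}(s,a)=(1-\alpha)W_n(s,a)+\alpha\big[\eta^{\rho_n}(s,a)+U_n(s')\big].\tag{5}$$

Call an index $n$ *regular* if $\operatorname{sp}(W_i)\le N$ and $|\rho_i|\le3$ for all $0\le i\le n$. The first lemma says that $\rho_n/b$ measures the overall level of the table $W_n$.

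**Lemma 1.** *For all $n$, we have $\rho_n=by_{n+1}$ and $y_{n+1}=(1-\alpha)y_n+\alpha U_n(s_{\rm ref})$. If $n-1$ is regular and $\operatorname{sp}(W_n)\le N$, then for all $m\le n$,*

$$|V_n(s_{\rm ref})|\le2N,\qquad \|W_n-\rho_n/b\|\le3N,\qquad |\rho_n-\rho_m|\le b\,[7N+4\alpha(n-m)].$$

*Proof.* The two identities follow from (2) and the definition of $y_n$. They give

$$V_{i+1}(s_{\rm ref})=(1-\alpha)V_i(s_{\rm ref})+U_{i+1}(s_{\rm ref})-U_i(s_{\rm ref}).$$

For regular $i$, (5) gives $\|U_{i+1}-U_i\|\le\alpha(N+4)\le2\alpha N$. The first bound follows by induction.

Since $U_n(s_{\rm ref})-y_{n+1}=(1-\alpha)V_n(s_{\rm ref})$, the second bound follows from the first.

Finally, in each step $\max W_i$ rises and $\min W_i$ falls by at most $4\alpha$. Thus $\|W_n-W_m\|\le N+4\alpha(n-m)$. Combining this with the second bound at $m$ and $n$ gives the third. □

Write $F_\rho=(1-\alpha)I+\alpha T_\rho$ for the noiseless update with $\rho$ frozen. Put $w_{n,i}=\alpha(1-\alpha)^{n-1-i}$. Induction on $n$ shows that

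$$\sum_{i=m}^{n-1}w_{n,i}=1-(1-\alpha)^{n-m},\qquad \sum_{i=m}^{n-1}w_{n,i}\,[1+\alpha(i-m)]=\alpha(n-m).\tag{6}$$

Define $\mathcal E^{\pm}_{sa}(v)=\pm\theta^{-1}\log P_{sa}e^{\pm\theta v}$. These maps are monotone and commute with adding constants.

**Lemma 2.** *There is an event $\mathcal G$ of probability at least $1-\delta$ on which the following hold for all $(s,a)$, whenever $m<n\le\bar n$ and $n-1$ is regular:*

$$\|W_n-F_{\rho_m}^{\,n-m}W_m\|\le z+\alpha(n-m)\Big[z+\max_{m\le i<n}|\rho_i-\rho_m|\Big],\tag{7}$$

$$W_n(s,a)\le(1-\alpha)^{n-m}W_m(s,a)+\sum_{i=m}^{n-1}w_{n,i}\big[\eta^{\rho_i}(s,a)+\mathcal E^+_{sa}(U_i)\big]+\zeta.\tag{8}$$

*The reverse of (8) holds with $\mathcal E^-$ in place of $\mathcal E^+$ and $-\zeta$ in place of $\zeta$.*

*Proof.* Let

$$\xi_i(s,a)=[U_i(s')-P_{sa}U_i]\,\mathbf 1\{\operatorname{sp}(W_i)\le N\},$$

where $s'$ is the sample drawn for $(s,a)$ at step $i$. These are martingale differences bounded by $N$. Let $v_i(s,a)$ be their conditional variances, and put $Z_{m,n}=\sum_{i=m}^{n-1}w_{n,i}\xi_i$.

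Since $\sum_iw_{n,i}^2\le\alpha$, the Azuma–Hoeffding inequality gives $|Z_{m,n}(s,a)|\le z$ except with probability $2e^{-\ell}$. Next apply Lemma A.3.1 to $\pm\theta w_{n,i}\xi_i/(4\alpha)$, and use $w_{n,i}\le\alpha$. Except with probability $2e^{-\ell}$,

$$|Z_{m,n}(s,a)|\le\frac\theta4\sum_{i=m}^{n-1}w_{n,i}v_i(s,a)+\zeta.\tag{9}$$

Let $\mathcal G$ be the event that both bounds hold for all $m,n,s,a$. It has the stated probability by (4).

For (7), put $X_i=W_i-Z_{m,i}$. Then $X_m=W_m$ and $X_{i+1}=(1-\alpha)X_i+\alpha T_{\rho_i}W_i$. Therefore

$$\|X_{i+1}-F_{\rho_m}X_i\|\le\alpha(z+|\rho_i-\rho_m|).$$

Summing these errors, and using the nonexpansiveness of $F_{\rho_m}$, proves (7).

For (8), we use $e^x\ge1+x+x^2/3$ for $|x|\le1$ and $\log(1+x)\ge3x/4$ for $0\le x\le\frac13$. Since $\theta N\le1$, they imply

$$\mathcal E^+_{sa}(U_i)\ge P_{sa}U_i+\tfrac\theta4v_i(s,a),\qquad \mathcal E^-_{sa}(U_i)\le P_{sa}U_i-\tfrac\theta4v_i(s,a).$$

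Unrolling (5) from time $m$ and applying (9) proves (8) and its reverse. □

The next lemma replaces the usual tracking estimate. It involves the faster equilibrium at only one value of the slower variable.

**Lemma 3.** *On $\mathcal G$, let $m\le n\le\bar n$, with $n-1$ regular and $\operatorname{sp}(W_n)\le N$. Let $|\sigma|\le3$. If $\rho_i\ge\sigma$ for all $m\le i<n$, then*

$$\rho_n-\rho_m\le\beta(n-m)[\hat g(\sigma)+\Delta]+8bN.$$

*If $\rho_i\le\sigma$ for all $m\le i<n$, then*

$$\rho_n-\rho_m\ge\beta(n-m)[\hat g(\sigma)-\Delta]-8bN.$$

*Proof.* Let $h=\max_aQ^\sigma(\cdot,a)$, shifted to take values in $[0,H]$. Then $P_{sa}h-h(s)\le\hat g(\sigma)-\eta^\sigma(s,a)$, with equality for some action at each state. The right side has magnitude at most 8.

Put $\varphi=\theta^{-1}\log(1+\theta h)$, which takes values in $[0,H]$. By concavity of the logarithm,

$$\mathcal E^+_{sa}(\varphi)=\theta^{-1}\log(1+\theta P_{sa}h)\le\varphi(s)+\frac{\hat g(\sigma)-\eta^\sigma(s,a)}{1+\theta h(s)}.$$

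With $\gamma=\hat g(\sigma)+\Delta$, it follows that

$$\eta^\sigma(s,a)+\mathcal E^+_{sa}(\varphi)\le\varphi(s)+\gamma-\zeta.\tag{10}$$

Let $M=\max W_m+\zeta$. We claim that $U_j\le M+\varphi+\gamma\alpha(j-m)$ for $m\le j\le n$. This holds at $j=m$. Suppose it holds before $j$, and write $\lambda=(1-\alpha)^{j-m}$. Since $c\ge0$, we have $\eta^{\rho_i}\le\eta^\sigma$. Then (8), (10) and (6) give

$$W_j(s,a)\le\lambda(M-\zeta)+(1-\lambda)(M+\varphi(s)-\zeta)+\gamma\alpha(j-m)+\zeta,$$

which proves the claim. By Lemma 1,

$$(\rho_n-\rho_m)/b\le\gamma\alpha(n-m)+6N+H+\zeta,$$

and $6N+H+\zeta\le8N$.

For the second assertion, use $\varphi^-=-\theta^{-1}\log(1+\theta(H-h))$, which takes values in $[-H,0]$. At an action that attains equality above, the same calculation gives

$$\eta^\sigma(s,a)+\mathcal E^-_{sa}(\varphi^-)\ge\varphi^-(s)+\hat g(\sigma)-\Delta+\zeta.$$

Apply the reverse of (8) to that action, and use $U_j(s)\ge W_j(s,a)$. Induction gives

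$$U_j\ge\min W_m-\zeta+\varphi^-+(\hat g(\sigma)-\Delta)\alpha(j-m).$$

Lemma 1 again finishes the proof. □

**Lemma 4.** *Let $K=\lceil8/(\mu\beta)\rceil$ and $\varepsilon_0=64bN+8\Delta/\mu$, and suppose that $\varepsilon_0\le1$. On $\mathcal G$, let $n\le\bar n$, with $n-1$ regular and $\operatorname{sp}(W_n)\le N$. Then $n$ is regular, and*

$$|\rho_n-\rho^*|\le2\max\big\{\varepsilon_0,\;2^{-\lfloor n/K\rfloor}|\rho_0-\rho^*|\big\}.$$

*Proof.* Write $x_i=\rho_i-\rho^*$. Suppose that $|x_m|\le e$ with $e\in[\varepsilon_0,1]$, and let $m\le j\le n$. For $\sigma=\rho^*+e/4$, (3) gives $\hat g(\sigma)+\Delta\le-\mu e/8$. Also $8bN\le e/8$, and a single step changes $x_i$ by at most $2\beta N\le e/8$.

If $x_i\ge e/4$ for all $m\le i<j$, Lemma 3 gives

$$x_j\le\tfrac98e-\tfrac18\mu\beta(j-m)e.$$

Otherwise, let $i$ be the last index in $[m,j)$ with $x_i<e/4$. Then $x_{i+1}\le3e/8$, and Lemma 3 applied from $i+1$ gives $x_j\le e/2$.

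The same argument applies to $-x_j$. Hence $|x_j|\le9e/8$ always, and $|x_j|\le e/2$ once $j-m\ge K$.

Taking $m=0$ and $e=1$ shows that $|\rho_n|\le3$. Taking $m=kK$ and $e=\max\{\varepsilon_0,2^{-k}|x_0|\}$ for $k=0,1,\dots$ proves the bound. □

### Weakly Communicating Models

It remains to bound the span. Changes in $\rho_n$ affect state-action pairs unequally through $c$, and their effects could accumulate. We show that the averaging in (1) removes a large span faster than these changes can create one.

**Lemma 5.** *Under Assumptions 1 and 3, every table $W$ and every $|\rho|\le3$ satisfy*

$$\operatorname{sp}(W)\le2D\,[8+\operatorname{sp}(T_\rho W-W)].$$

*In particular, Assumption 2 holds with $H=16D$.*

*Proof.* Let $U=\max_aW(\cdot,a)$ and $f=\eta^\rho-(T_\rho W-W)$, so that $W(s,a)=f(s,a)+P_{sa}U$. Every action satisfies $P_{sa}U-U(s)\le-\min f$. Every greedy action satisfies $P_{sa}U-U(s)\ge-\max f$. Evaluating these at a minimizer and a maximizer of $U$ shows that $\min f\le0\le\max f$.

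Apply optional stopping along a policy that reaches a maximizer of $U$ in $\mathcal Z$. This gives $\max_{\mathcal Z}U-\min U\le-D\min f$. Apply it again along a greedy policy stopped on reaching $\mathcal Z$. This gives $\max U-\max_{\mathcal Z}U\le D\max f$.

Thus $\operatorname{sp}(U)\le D\operatorname{sp}(f)$, and so $\operatorname{sp}(W)\le(D+1)\operatorname{sp}(f)$. This proves the inequality. The table $Q^\rho$ exists by Lemma A.1.1, and its residual has span zero. □

**Theorem 1.** *There are absolute constants $\kappa,C>0$ with the following property. Let Assumptions 1 and 3 hold, let $\ell$ satisfy (4), and let the constant stepsizes satisfy*

$$\alpha\le\frac\kappa\ell\min\Big\{\frac1{D^4},\frac{\mu^2}D\Big\},\qquad \frac\beta\alpha\le\frac\kappa{D^3}.$$

*Suppose that $\operatorname{sp}(Q_0)\le50D$, $|V_0(s_{\rm ref})|\le200D$ and $|\rho_0-\rho^*|\le1$. Then, with probability at least $1-\delta$, for all $n\le\bar n$,*

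$$|\rho_n-\rho^*|\le C\Big(2^{-\mu\beta n/9}|\rho_0-\rho^*|+\frac{D\beta}\alpha+\frac{\sqrt{\alpha D\ell}}\mu\Big).$$

*Proof.* Take $H=16D$, $N=100D$ and $k=\lceil900D^2/\alpha\rceil$. For small $\kappa$ we have $\varepsilon_0\le1$, and both $z$ and $b(7N+4\alpha k)$ are at most $1/(250D)$.

We show by induction that every $n\le\bar n$ is regular on $\mathcal G$. Suppose that $n-1$ is regular. Put $m=\max\{0,n-k\}$ and $X=F_{\rho_m}^{\,n-m}W_m$. By (7) and Lemma 1,

$$\|W_n-X\|\le\frac1{250D}+901D^2\cdot\frac2{250D}\le9D.$$

If $n<k$, nonexpansiveness gives $\operatorname{sp}(X-Q^{\rho_0})\le\operatorname{sp}(W_0-Q^{\rho_0})$. Hence $\operatorname{sp}(X)\le50D+2H$ and $\operatorname{sp}(W_n)\le100D$.

If $n\ge k$, the Krasnosel'skii–Mann bound (A.1) gives

$$\operatorname{sp}(T_{\rho_m}X-X)\le\frac{2(N+H)}{30D}\le8.$$

Lemma 5 then gives $\operatorname{sp}(X)\le32D$, so

$$\operatorname{sp}(W_n)\le50D\qquad(n\ge k).\tag{11}$$

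In both cases Lemma 4 applies. It closes the induction and gives the stated bound, since $K\le9/(\mu\beta)$. □

The next theorem balances the three terms and extracts a policy. The extraction stores one number and one action per state, and it does not affect the recursion. We make no claim about the greedy policy of the last iterate.

**Theorem 2.** *There are absolute constants $\kappa,C>0$ with the following property. Let Assumptions 1 and 3 hold, and let $0<\varepsilon\le D^{-2}$. Set*

$$\ell=C\log\frac{2|\mathcal S||\mathcal A|D}{\mu\varepsilon\delta},\qquad \alpha=\frac{\kappa(\mu\varepsilon)^2}{D\ell},\qquad \beta=\frac{\kappa\varepsilon\alpha}D,$$

$$n_0=\Big\lceil\frac8{\mu\beta}\Big\rceil\Big\lceil\log_2\frac{16}\varepsilon\Big\rceil=\tilde O\Big(\frac{D^2}{(\mu\varepsilon)^3}\Big).$$

*For each $s$, let $i(s)\in[n_0,2n_0]$ maximize*

$$V_i(s)+\frac\alpha\beta\rho_{i-1}+\frac{\mu\varepsilon\alpha}4\,i,$$

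*and let $\hat\pi(s)$ maximize $Q_{i(s)}(s,\cdot)$. Then, with probability at least $1-\delta$, we have $|\rho_n-\rho^*|\le\varepsilon/8$ for all $n\in[n_0,2n_0]$, and*

$$J_r(\hat\pi,s)/J_c(\hat\pi,s)\ge\rho^*-\varepsilon\qquad\text{for all }s.$$

*Proof.* Take $\bar n=2n_0$, $H=16D$ and $N=100D$. Choose $\kappa$ small enough that the stepsize conditions of Theorem 1 hold and $\varepsilon_0\le\varepsilon/16$. Then choose $C$ large enough that (4) holds. On $\mathcal G$, all indices up to $\bar n$ are regular, and Lemma 4 gives the first assertion.

Let $\gamma=\mu\varepsilon/4$ and $\sigma=\rho^*-\varepsilon/8$, and define

$$\Phi(s)=\max_{n_0\le i\le2n_0}\big[U_i(s)+\gamma\alpha(i-n_0)\big].$$

Since $U_i=V_i+\rho_{i-1}/b$, this maximum is attained at $i(s)$. Also $\operatorname{sp}(\Phi)\le N$.

We have $\gamma\alpha n_0\ge8\varepsilon/b$ and $\zeta\le N\le\varepsilon/(1024b)$. Evaluating at $i=2n_0$ and using Lemma 1,

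$$\Phi(s)\ge\max W_{n_0}-6N-\frac\varepsilon{4b}+\frac{8\varepsilon}b>\max W_{n_0}+\zeta.\tag{12}$$

In particular $i(s)>n_0$. Apply (8) between $n_0$ and $i(s)$ with $a=\hat\pi(s)$, and use $U_i\le\Phi-\gamma\alpha(i-n_0)$. With $\lambda=(1-\alpha)^{i(s)-n_0}$, (6) gives

$$\Phi(s)-\zeta\le\lambda W_{n_0}(s,a)+(1-\lambda)\big[\eta^\sigma(s,a)+\mathcal E^+_{sa}(\Phi)+\gamma\big].$$

By (12), the bracket must be at least $\Phi(s)-\zeta$. Thus

$$\Phi(s)\le\nu(s)+\mathcal E^+_{s\hat\pi(s)}(\Phi),\qquad\text{where }\nu(s)=\eta^\sigma(s,\hat\pi(s))+\gamma+\zeta.$$

Let $\Psi=e^{\theta(\Phi-\min\Phi)}$, which takes values in $[1,1+2\theta N]$. The last inequality implies

$$P_{s\hat\pi(s)}\Psi\ge\Psi(s)e^{-\theta\nu(s)}\ge\Psi(s)(1-\theta\nu(s)).$$

So $\Psi\nu$ has nonnegative mean under every stationary distribution of $\hat\pi$. As $\|\nu\|\le7$, the mean of $\nu$ is at least $-14\theta N$.

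Both $\zeta$ and $\theta N$ are $O(\sqrt\kappa\,\mu\varepsilon)$. For small $\kappa$ and every initial state,

$$J_r(\hat\pi,s)-\sigma J_c(\hat\pi,s)\ge-\gamma-\zeta-14\theta N\ge-\mu\varepsilon/2.$$

Dividing by $J_c(\hat\pi,s)\ge\mu$ completes the proof. □

**Corollary 1.** *Under Assumptions 1 and 3, there are deterministic nonincreasing stepsizes, depending only on $D,\mu,|\mathcal S|,|\mathcal A|$ and $\delta$, with the following property. With probability at least $1-\delta$,*

$$|\rho_n-\rho^*|=\tilde O\big(D^{2/3}\mu^{-1}n^{-1/3}\big)$$

*simultaneously for all $n\ge n_1$, where $n_1=\tilde O(D^8/\mu^3)$.*

*Proof.* In epoch $j\ge1$, take the parameters of Theorem 2 for $\varepsilon_j=2^{-j}D^{-2}$ and $\delta_j=2^{-j}\delta$. Run the corresponding $n_0$ steps, without resetting the iterates.

For small $\kappa$, each epoch is longer than the window $k$ in the proof of Theorem 1. By (11) and Lemmas 1 and 4, it ends in a state that satisfies the initial conditions of Theorem 1, with error at most $\varepsilon_j/8$. Lemma 4 then bounds the error by $\varepsilon_j$ throughout epoch $j+1$.

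The failure probabilities sum to $\delta$, and the first $j+1$ epochs take $\tilde O(D^2/(\mu\varepsilon_j)^3)$ steps in total. □

### Models with a Bounded Faster Limit

Without Assumption 3, nothing need pull a large span back down. We show instead that the span grows slowly enough for Lemma 4 to apply.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1]$. There are constant stepsizes and an index*

$$n_0=\tilde O\big((H/\varepsilon)^{15/2}\mu^{-18}\big),$$

*depending only on $H,\mu,\varepsilon,\delta,|\mathcal S|$ and $|\mathcal A|$, such that $|\rho_{n_0}-\rho^*|\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Let $\Lambda=9\mu^{-1}\lceil\log_2(2/\varepsilon)\rceil$. For a small absolute constant $\kappa$, set

$$b=\Big(\frac{\kappa\varepsilon}{H\Lambda^2}\Big)^{5/2},\qquad \alpha=\frac{\kappa b^2}{\Lambda^2\ell},\qquad \beta=b\alpha,\qquad N=2100H\Lambda^2b^{-3/5}.$$

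Take $\bar n=n_0=K\lceil\log_2(2/\varepsilon)\rceil$. Let $\ell$ be a large enough multiple of $\log(2|\mathcal S||\mathcal A|H/(\mu\varepsilon\delta))$ that (4) holds. Then $\beta n_0\le\Lambda$, which gives the stated size of $n_0$. Also

$$bN=2100\kappa\varepsilon,\qquad z=\sqrt{2\kappa}\,bN/\Lambda\le1,\qquad \varepsilon_0\le\varepsilon/2.$$

By Lemma 4, it suffices to show on $\mathcal G$ that $\operatorname{sp}(W_n)\le N$ whenever $n\le n_0$ and $n-1$ is regular.

We use a long window $t_1=b^{-4/5}$ and a short window $t_2=b^{-2/5}/(96\Lambda)$. They satisfy $1\le t_2\le t_1$. Put $k_1=\lceil t_1/\alpha\rceil$ and $k_2=\lfloor t_2/\alpha\rfloor$. Since $W_0=0$, we may extend the sequence by $W_i=0$ for $i<0$.

*The table moves little over a short window.* Let $0\le i<n$ and $0\le j\le k_2$. Put $m=\max\{0,i-j-k_1\}$ and $X_l=F_{\rho_m}^{\,l-m}W_m$. We have $\alpha(i-m)\le3t_1$. By (7) and Lemma 1, for $m\le l\le i$,

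$$\|W_l-X_l\|\le4t_1z+3t_1b(7N+12t_1).$$

If $m=0$, then $\|X_{l+1}-X_l\|\le\|X_1-X_0\|\le4\alpha$.

If $m>0$ and $l\ge i-j$, then (A.1) gives $\operatorname{sp}(T_{\rho_m}X_l-X_l)\le4N/\sqrt{t_1}$. The number $\hat g(\rho_m)$ lies between the smallest and largest entries of this residual, as one sees at the extreme entries of $X_l-Q^{\rho_m}$. Hence $\|X_{l+1}-X_l\|\le\alpha(4+4N/\sqrt{t_1})$.

In either case,

$$\|W_i-W_{i-j}\|\le R:=4t_2+\frac{4Nt_2}{\sqrt{t_1}}+8t_1z+6t_1b(7N+12t_1).$$

*The slower iterate moves little over a short window.* Lemma 1 gives

$$\rho_i=b\sum_{l\ge0}\alpha(1-\alpha)^lU_{i-l}(s_{\rm ref}).$$

Therefore $|\rho_i-\rho_{i-j}|\le bR$ for $i<n$ and $j\le\min\{i,k_2\}$.

*The span grows slowly.* Divide $[0,n]$ into blocks of $k_2$ steps, the last possibly shorter. There are at most $3\Lambda/(bt_2)$ blocks. Comparison with $Q^\rho$ shows that any power of $F_\rho$ increases the span by at most $2H$. By (7), each block therefore increases the span by at most $2H+4t_2z+2t_2bR$. Summing over blocks,

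$$\operatorname{sp}(W_n)\le\frac{6\Lambda H}{bt_2}+\frac{12\Lambda z}b+6\Lambda R.$$

Substitute $t_1$, $t_2$ and $R$. Use $t_1\le1/b$, $\Lambda z/b=\sqrt{2\kappa}N$ and $\Lambda t_1b\le\sqrt\kappa$. This gives

$$\operatorname{sp}(W_n)\le1009H\Lambda^2b^{-3/5}+\frac N4+(60\sqrt2+252)\sqrt\kappa\,N,$$

which is at most $N$ for small $\kappa$. □

### The Lower Bound

Fix an integer $L\ge2$ and a number $\gamma\in(0,1]$. We define two CAMDPs, $\mathcal M_0$ and $\mathcal M_1$, with all costs equal to $\mu$. The state $s_{\rm ref}$ has three actions.

- *Wait* earns 0 and stays at $s_{\rm ref}$.
- *Gamble* earns $-1$. With probability $1/L$, it enters a path of $L$ states, each earning $+1$, that leads back to $s_{\rm ref}$. Otherwise it stays at $s_{\rm ref}$.
- *Leave* earns $-1$ and enters a path of $2L$ states, each earning $-1$, that leads to a state $s_{\rm far}$.

At $s_{\rm far}$, one action earns 0 and returns to $s_{\rm ref}$. Another stays at $s_{\rm far}$, earning 0 in $\mathcal M_0$ and $\gamma$ in $\mathcal M_1$. Deterministic actions are duplicated so that every state has three. The diameter is at most $4L+2\le5L$. The gamble is fair, so the optimal ratios are $0$ and $\gamma/\mu$.

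The construction forces a choice. Large stepsizes let maximization bias raise the value of $s_{\rm ref}$ at least as fast as that of $s_{\rm far}$. Small stepsizes make the advantage of $s_{\rm far}$ accumulate too slowly to pay for the journey.

Consider first the model without the action *leave*. Run (5) on it with $\rho_n=0$, zero initial values, and deterministic stepsizes $\alpha_n\in(0,1]$. Let $u_n$ be the entry of *wait*, and let $t_n=\sum_{i<n}\alpha_i$.

**Lemma 6.** *Let $n\ge1$, $k=\lceil\log_2(10n)\rceil$ and $\Gamma=61k\gamma$. Suppose that $\Gamma\le\frac1{16}$ and $64n\gamma\Gamma^2\le L^2$. Then, with probability at least $0.9$,*

$$u_j-u_m\ge\gamma(t_j-t_m)-2L\qquad\text{for all }0\le m\le j\le n.\tag{13}$$

*Proof.* We drop time indices and mark the next iterate with a prime. Let $q$ be the entry of *gamble*, and let $G^1,\dots,G^L$ be the values along its path. Put $d=q-u$ and $G^{L+1}=U=u+d^+$. Define

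$$e^j=u+(L+1-j)-G^j,\qquad \bar e=\frac1L\sum_{j=1}^Le^j,\qquad f=e^1+d^+=L-(G^1-U).$$

With $B$ a fresh Bernoulli$(1/L)$ variable, one step reads

$$u'=u+\alpha d^+,\qquad d'=(1-\alpha)d+\alpha[B(L-f)-1],\qquad (e^j)'=(1-\alpha)e^j+\alpha(e^{j+1}+d^+).$$

Since $e^{L+1}=-d^+$, we obtain

$$\bar e'-\bar e=\alpha(d^+-f/L),\qquad \mathbb E[d']-d=-\alpha(d+f/L).\tag{14}$$

Here and below, expectations are conditional on the past.

*Deterministic bounds.* The recursion shows that $u$ is nondecreasing and that $e^j\ge0$ for $j\le L$. Hence $f\ge0$ and $d\le L$. The largest entry $M$ of the table therefore satisfies $M\le u+L$.

Rewards are at most 1, so $M'\le M+\alpha$. Also $(G^j)'=(1-\alpha)G^j+\alpha(1+G^{j+1})$ and $G^{L+1}\ge M-L$. Induction gives $G^j\ge M-L$ for all $j$. Consequently,

$$0\le\bar e\le2L,\qquad 0\le f\le2L,\qquad -L-1\le d\le L.$$

*A submartingale.* Let $\chi(x)=x^2/(4\Gamma)$ for $|x|\le2\Gamma$, and $\chi(x)=|x|-\Gamma$ otherwise. This function is convex and 1-Lipschitz. Put

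$$Y=8u+2d-4\bar e+\chi(d).$$

The deterministic bounds give $-11L\le Y-8u\le3L$. Let $I=\mathbb E[\chi(d')]-\chi(\mathbb E[d'])$, which is nonnegative. By (14), $\chi(\mathbb E[d'])\ge\chi(d)-\alpha(|d|+f/L)$. Therefore

$$\mathbb E[Y']-Y\ge\alpha\big(4d^+-2d-|d|+f/L\big)+I=\alpha(|d|+f/L)+I.\tag{15}$$

Call a step *large* if $\alpha\ge64\Gamma^2/L$. We claim that the right side of (15) is at least $\alpha\Gamma$ on large steps. This is clear if $|d|+f/L\ge\Gamma$.

Otherwise, $|\mathbb E[d']|\le\Gamma$. On the event $B=1$,

$$x:=d'-\mathbb E[d']=\alpha(1-1/L)(L-f)\ge\alpha L/4.$$

On $[\mathbb E[d'],\mathbb E[d']+\Gamma]$, the function $\chi$ has second derivative $1/(2\Gamma)$. So on this event, $\chi(d')$ exceeds the tangent at $\mathbb E[d']$ by at least $x\min\{x,\Gamma\}/(4\Gamma)$. It follows that

$$I\ge\frac1L\cdot\frac{\alpha L}4\cdot\frac{\min\{\alpha L/4,\Gamma\}}{4\Gamma}=\frac\alpha{16}\min\Big\{\frac{\alpha L}{4\Gamma},1\Big\}\ge\alpha\Gamma.$$

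Thus $Y_j-\Gamma\tau_j$ is a submartingale, where $\tau_j$ is the sum of the large stepsizes before time $j$.

*Growth on every interval.* Starting at any time $m$, stop when $u$ has first risen by $L$. It has then risen by at most $2L$, so $Y$ has risen by at most $30L$. By optional stopping, the conditional probability that $u$ rises by less than $L$ over an interval of $\tau$-length at least $60L/\Gamma$ is at most $\frac12$.

The shortest such interval from any starting time has $\tau$-length at most $61L/\Gamma$. Over $k$ consecutive shortest intervals, $u$ rises by at least $L$ except with probability $2^{-k}$. Take a union bound over the $n$ starting times and chain these intervals. With probability at least $0.9$,

$$u_j-u_m\ge\frac\Gamma{61k}(\tau_j-\tau_m)-L=\gamma(\tau_j-\tau_m)-L\qquad(0\le m\le j\le n).$$

The remaining stepsizes sum to at most $64n\Gamma^2/L\le L/\gamma$. This proves (13). □

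**Theorem 4.** *There is an absolute constant $\kappa>0$ with the following property. Let $D\ge10$, $\mu\in(0,1]$ and $0<\varepsilon\le\min\{\kappa,D^{-2}\}$. There are two CAMDPs, with at most $D$ states, three actions and a designated reference state, that satisfy Assumptions 1 and 3 and for which the following holds. Run (1) from $Q_0=0$, with any deterministic stepsizes $\alpha_i\in(0,1]$, for $n\ge1$ iterations, where*

$$n\log^2(2n)\le\frac{\kappa D^2}{(\mu\varepsilon)^3}.$$

*(a) Let each $\rho_i$ be any function of $V_0(s_{\rm ref}),\dots,V_i(s_{\rm ref})$ and independent randomness. This includes (2) with arbitrary deterministic $\beta_i$. Then on one of the two models, $|\rho_n-\rho^*|>\varepsilon$ with probability at least $0.45$.*

*(b) On the second model, however the $\rho_i$ are chosen, the following holds with probability at least $0.9$. Every deterministic stationary policy whose action at $s_{\rm ref}$ is greedy for one of $Q_1,\dots,Q_n$, or for a convex combination of them, has ratio $\rho^*-3\varepsilon$ from $s_{\rm ref}$.*

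*Proof.* Use $\mathcal M_0$ and $\mathcal M_1$ with $L=\lfloor D/5\rfloor$ and $\gamma=3\mu\varepsilon$. They have $3L+2\le D$ states, and their optimal ratios are $0$ and $3\varepsilon$.

For small $\kappa$, the bound on $n$ implies $64n\gamma\Gamma^2\le L^2$. It also implies $n\le(\mu\varepsilon)^{-4}$, so that $\Gamma=O(\mu\varepsilon\log(1/(\mu\varepsilon)))\le\frac1{16}$. Hence Lemma 6 applies.

Because the costs are constant, $Q_j=W_j-y_j$. Here $W_j$ follows (5) with reward $r$, and the scalar $y_j$ obeys

$$y_0=0,\qquad y_{j+1}=y_j+\alpha_j[V_j(s_{\rm ref})+\mu\rho_j].$$

Use the same outcomes of the gamble in $\mathcal M_0$, in $\mathcal M_1$, and in the model of Lemma 6. We claim that, on the event (13), the entry of *leave* is strictly below $u_j$ for $1\le j\le n$ in both models.

We argue by induction on $j$. As long as *leave* has not exceeded *wait*, the value $U_j(s_{\rm ref})$ and the entries considered in Lemma 6 agree in all three models. Define

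$$\bar u_j=\max_{m\le j}\,[u_m+\gamma(t_j-t_m)].$$

By (13), $\bar u_j\le u_j+2L$. The returning action at $s_{\rm far}$ follows the same recursion as *wait*, so its entry is $u_j$. Since $\bar u_{j+1}\ge\bar u_j+\gamma\alpha_j$, the entry of the staying action remains at most $\bar u_j$. Thus $U_j(s_{\rm far})\le u_j+2L$.

Number the states on the path to $s_{\rm far}$ by $l=1,\dots,2L$, and give $s_{\rm far}$ the number $2L+1$. Each path state earns $-1$, and $u_j$ is nondecreasing. The updates therefore preserve the bound $u_j+l-1$ on the value of state $l$. In particular, the first path state has value at most $u_j$. The next entry of *leave* is then at most

$$(1-\alpha_j)u_j+\alpha_j(u_j-1)<u_{j+1}.$$

This proves the claim.

Every policy in (b) therefore waits or gambles at $s_{\rm ref}$, and has ratio zero from there. This proves (b).

On the same event, the sequence $U_j(s_{\rm ref})$ is identical in the two models up to time $n$. Couple the independent randomness as well. By induction, $y_j$, $V_j(s_{\rm ref})$ and $\rho_j$ are identical too. The optimal ratios differ by $3\varepsilon$, so the two failure probabilities sum to at least $0.9$. This proves (a). □

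Part (b) covers the policy extracted in Theorem 2. Thus both conclusions of that theorem are tight, up to logarithms, in the range of Theorem 4. The hard instances have constant costs and are ordinary average-reward problems. In this worst-case sense, allowing variable costs and a second timescale increases the iteration count by at most logarithmic factors.

## A. Appendix

This appendix states the published and standard results used above.

### A.1. The Optimality Equation

**Lemma A.1.1** (Puterman, 1994, Chapters 8 and 9). *In a finite weakly communicating MDP with reward $\eta$, the equation*

$$g+h(s)=\max_a[\eta(s,a)+P_{sa}h]$$

*has a solution with $g\in\mathbb R$. In any finite MDP with such a solution, $g$ is the optimal average reward from every state, and a deterministic stationary policy attains it.*

### A.2. Krasnosel'skii–Mann Iteration

**Lemma A.2.1** (Cominetti et al., 2014). *Let $T$ be a nonexpansive self-map of a bounded convex subset $\mathcal C$ of a normed space. Let $x_{k+1}=(1-\alpha)x_k+\alpha Tx_k$, with $x_0\in\mathcal C$ and $\alpha\in(0,1)$. Then*

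$$\|Tx_k-x_k\|\le\frac{\operatorname{diam}(\mathcal C)}{\sqrt{\pi k\alpha(1-\alpha)}}.$$

We apply this to tables modulo constants, with the norm $\operatorname{sp}$, and take $\mathcal C$ to be a ball centered at $Q^\rho$. Under Assumption 2, for $|\rho|\le3$, $\alpha\le\frac12$ and $X=F_\rho^kW$, it gives

$$\operatorname{sp}(T_\rho X-X)\le\frac{2(\operatorname{sp}(W)+H)}{\sqrt{\alpha k}}.\tag{A.1}$$

### A.3. An Exponential Inequality

**Lemma A.3.1.** *Let $X_1,\dots,X_k$ be martingale differences with $|X_i|\le1$ and conditional variances $v_i$. Then $\sum_iX_i\le\sum_iv_i+\ell$ with probability at least $1-e^{-\ell}$.*

Indeed, $e^x\le1+x+x^2$ on $[-1,1]$, so $\exp\sum_{i\le j}(X_i-v_i)$ is a supermartingale. Markov's inequality gives the result.

## References

Abounadi, J., Bertsekas, D., and Borkar, V. S. (2001). Learning algorithms for Markov decision processes with average cost. *SIAM Journal on Control and Optimization*, 40(3):681–698.

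arXiv:2612.38720 (2026). Minimax convergence rates for synchronous RVI Q-learning in weakly communicating MDPs. Preprint.

Bravo, M. and Cominetti, R. (2024). Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. *SIAM Journal on Control and Optimization*, 62(1):191–219.

Chandak, S. (2025). Non-expansive mappings in two-time-scale stochastic approximation: Finite-time analysis. *arXiv preprint arXiv:2501.10806*.

Chandak, S., Haque, S. U., and Bambos, N. (2025). Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise. *arXiv preprint arXiv:2503.18391*.

Chen, Z., Chen, Z., Si, N., and Wang, S. (2026a). Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. *arXiv preprint arXiv:2601.21301*.

Chen, Z., Lu, C., and Zhang, Z. (2026b). Optimal model-free sample complexity for time-homogeneous MDPs. *arXiv preprint arXiv:2612.20059*.

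Cominetti, R., Soto, J. A., and Vaisman, J. (2014). On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. *Israel Journal of Mathematics*, 199:757–772.

Doan, T. T. (2023). Nonlinear two-time-scale stochastic approximation: Convergence and finite-time performance. *IEEE Transactions on Automatic Control*, 68(8):4695–4705.

Gupta, H., Srikant, R., and Ying, L. (2019). Finite-time performance bounds and adaptive learning rate selection for two time-scale reinforcement learning. In *Advances in Neural Information Processing Systems*.

Hong, M., Wai, H.-T., Wang, Z., and Yang, Z. (2020). A two-timescale framework for bilevel optimization: Complexity analysis and application to actor-critic. *arXiv preprint arXiv:2007.05170*.

Jiao, Y., Woo, J., Li, G., Joshi, G., and Chi, Y. (2026). Sample complexity of average-reward Q-learning: From single-agent to federated reinforcement learning. *arXiv preprint arXiv:2601.13642*.

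Kar, A., Chandak, S., Singh, R., and Bhatnagar, S. (2026). $O(1/n)$ convergence rate for RVI Q-learning. *arXiv preprint arXiv:2611.07676*.

Keating, C. and Shadwick, W. F. (2002). A universal performance measure. *Journal of Performance Measurement*, 6(3):59–84.

Li, G., Cai, C., Chen, Y., Wei, Y., and Chi, Y. (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72(1):222–236.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Suttle, W., Zhang, K., Yang, Z., Liu, J., and Kraemer, D. (2021). Reinforcement learning for cost-aware Markov decision processes. In *International Conference on Machine Learning*.

Wan, Y., Naik, A., and Sutton, R. S. (2021). Learning and planning in average-reward Markov decision processes. In *International Conference on Machine Learning*.

Zurek, M. and Chen, Y. (2024). Span-based optimal sample complexity for weakly communicating and general average reward MDPs. In *Advances in Neural Information Processing Systems*.
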